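# Vanishing Overlap Is Typical: Best Response and Replicator Dynamics in Large Random Common-Interest Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golman and Page constructed three-by-three games, with increasingly extreme payoffs, in which best response dynamics and replicator dynamics almost never reach the same equilibrium. We prove that this disagreement is typical of large common-interest games. Let two populations play an $n\times n$ common-interest game with independent standard Gaussian payoffs, starting from a uniformly random state. Both rules converge to strict equilibria, and the probability that they converge to the same one tends to zero as $n\to\infty$. The replicator dynamics is captured by a single action, whose initial rank is $n^{1/3+o(1)}$ in popularity and $n^{2/3+o(1)}$ in payoff. Best response dynamics does not find that action. The overlap also vanishes for a single population playing a pure coordination game with symmetric Gaussian perturbations of a specified size. There the payoffs are bounded, and every initial best response is a strict equilibrium.

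KEYWORDS: Basins of attraction, best response dynamics, cavity method, equilibrium selection, potential games, random games, replicator dynamics.

JEL classification code: C73

## 1 Background

When a game has many strict equilibria, a learning model is supposed to tell us which one will be played. Since we rarely know how people learn, it matters whether different models give the same answer. The standard comparison is between best response dynamics (Gilboa and Matsui, 1991), which represents belief-based learning, and replicator dynamics (Taylor and Jonker, 1978), which represents reinforcement and imitation. The two have similar local stability properties (Hopkins, 1999), and time averages of the second are perturbed solutions of the first (Hofbauer, Sorin and Viossat, 2009).

Golman and Page (2010) showed that the basins of attraction of the two rules can nevertheless be almost disjoint. Their examples use misleading actions and payoffs that diverge at different rates. They acknowledged that their three-by-three games may be unlikely to arise, but suggested that the learning rule should matter more as the environment grows more complex. This leaves a basic question. Must a game be engineered for the two rules to disagree, or do they disagree in an ordinary game with many actions?

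Later work on these basins treats small or specially structured games. Golman (2011) studied mixtures of rules. Castro (2016) gave conditions under which the basins overlap or coincide. Zhang and Hofbauer (2015) and Panageas and Piliouras (2016) computed replicator basins in coordination games with two actions. Hirota (2026) gave inner approximations for general bimatrix games, and found numerically that their coverage of the basin shrinks rapidly in random games as actions are added.

For large random potential games, there are sharp results on the discrete process in which players jump between pure best replies (Collevecchio et al., 2024; Ashkenazi-Golan et al., 2025; Karelas et al., 2026). Replicator-type learning in large random games has been studied by simulation and by the methods of statistical physics, with attention to convergence and stability (Opper and Diederich, 1992; Galla, 2006; Galla and Farmer, 2013; Pangallo et al., 2019). We know of no earlier theorem comparing the equilibria that the two population dynamics select in a large random game.

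We answer the question for common-interest games. These might seem the most favorable case for agreement, since both rules climb the same payoff function and generically converge to strict equilibria. Yet for all but a vanishing fraction of $n\times n$ common-interest games, measured uniformly on the sphere of payoff matrices, the two rules select different equilibria from all but a vanishing fraction of initial states. The cause is that imitation rewards an action's popularity as well as its payoff, while best responders see only payoffs.

The proof borrows several ideas. Deleting one action and computing the reaction to its return is the cavity method (Mézard, Parisi and Virasoro, 1987), and the reaction term is familiar from the physics literature just cited. Here we must control it through a finite-time blow-up. We exclude near-ties by an argument in the spirit of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). For best response dynamics we use Gaussian conditioning, as in Bolthausen (2014), and a count of small improvements, as in smoothed analysis (Etscheid and Röglin, 2017).

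Section 2 defines the rules, and Section 3 proves the main results. Section 4 treats other rules and single-population games. Section 5 discusses what remains open.

## 2 The Learning Rules

Two large populations are matched at random. One chooses among $n$ rows and the other among $n$ columns, and both players receive $A_{ij}$. We call rows and columns *actions*. The *opponents* of an action are the actions of the other population. The state is $z=(x,y)\in\triangle\times\triangle$. Put
$$M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \pi=Mz,\qquad \bar\pi=x^TAy .$$
The replicator dynamics is
$$\dot z_k=z_k(\pi_k-\bar\pi),$$
and the best response dynamics is
$$\dot x\in \mathrm{BR}(y)-x,\qquad \dot y\in \mathrm{BR}(x)-y .$$
Every exact potential game with potential $A$ generates these same dynamics.

**Definition.** The *overlap* $\omega(A)$ is the normalized Lebesgue measure of the set of initial states from which both rules converge to the same equilibrium.

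Each rule has a convenient second form. For best response dynamics, let $(\tilde x,\tilde y)=e^t(x,y)$ and use $e^t-1$ as the clock. Then $(\tilde x,\tilde y)$ moves with velocity $(e_i,e_j)$, where $i$ and $j$ are the current best responses. A *stage* is a maximal interval on which $(i,j)$ is constant, and its *value* is $A_{ij}$.

For replicator dynamics, let $B=M/\sqrt n$ and solve, with time variable $s$,
$$X_k'=X_kP_k,\qquad P=BX,\qquad X(0)=nz(0). \tag{1}$$
The two populations keep a common total $S(s)$. The state $z=X/S$ follows the replicator dynamics on the clock $dt=S\,ds/\sqrt n$. We write $V_k(s)=\int_0^sX_k$.

The following facts are known (Monderer and Sela, 1997; Panageas and Piliouras, 2016; Swenson, Murray and Kar, 2018). We recall the argument.

**Proposition 1.** *For almost every $A$ and almost every initial state, both rules converge to strict equilibria. The best response trajectory is unique. At the end of each stage exactly one population switches, and the value strictly increases.*

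**Proof.** Under replicator dynamics $\bar\pi$ increases strictly away from rest points, which are generically finite in number. Hence every orbit converges. Generically, a pure rest point that is not strict has a positive eigenvalue. So does a mixed rest point, because its eigenvalues within its face are real and come in nonzero pairs $\pm\lambda$. The center-stable manifold theorem shows that these points attract a null set.

Under best response dynamics, row $i'$ can overtake row $i$ against column $j$ only if $A_{i'j}>A_{ij}$, and likewise for columns. Simple ties are thus crossed transversally, and only finitely many sequences of stages are possible. Multiple ties generically have codimension two, so the initial states leading to them form a null set. The last stage lasts forever, so its profile is an equilibrium. ∎

### 2.1 An Illustration

A heuristic calculation shows what to expect when the $A_{ij}$ are independent standard Gaussians. Past play of row $k$ multiplies the weight of column $j$ by about $1+A_{kj}V_k/\sqrt n$. This raises $P_k$ by about $n^{-1}\sum_jA_{kj}^2X_jV_k\approx V_k$. Every action therefore cultivates the opponents that suit it. Since $dX_k/dV_k=P_k$, we expect
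$$V_k'\approx X_k(0)+P_k(0)V_k+\tfrac12V_k^2 .$$
This Riccati equation blows up in finite time. The action that blows up first will combine a high initial share with a high initial payoff.

## 3 Results

Throughout this section $A$ has independent standard Gaussian entries, and the initial state is uniform and independent of $A$. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *The expected overlap $\mathbb E\,\omega(A)$ tends to zero as $n\to\infty$.*

Rescaling $A$ does not change the basins. So, for any fixed positive tolerance, the fraction of the unit sphere of $n\times n$ games whose overlap exceeds that tolerance tends to zero.

The proof rests on a description of the replicator's choice. Let $L=\log n$ and $R=\sqrt{2L}$, and let $Q$ be the standard Gaussian upper tail. Define $b$ by $nQ(b)=L^{17/20}$, and put $r=\lceil20L^{17/20}\rceil$. Let $\Gamma$ be the graph that joins row $i$ to column $j$ when $A_{ij}\ge b$.

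**Theorem 2.** *With high probability there is an action $k$, called the seed, with the following properties under replicator dynamics.*

*(i) At a time $(1+o(1))\sqrt{3n/L}$, its share is $1-o(1)$, while every other action has share at most $n^{-1+o(1)}$.*

*(ii) Its initial share is $(\frac23+o(1))L/n$, and its initial payoff is $(\frac2{\sqrt3}+o(1))\sqrt{L/n}$.*

*(iii) Both actions of the limiting equilibrium lie within distance $r$ of $k$ in $\Gamma$.*

For comparison, the largest initial share is about $L/n$, and the largest initial payoff is about $2\sqrt{L/n}$. By (ii), the seed ranks $n^{1/3+o(1)}$ in popularity and $n^{2/3+o(1)}$ in payoff.

**Conventions.** We take $n$ large. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the coordinatewise product. We write $A_i$ for row $i$ of $A$.

Generate the initial state by normalizing independent unit exponential *weights* $E_k$ within each population. Put $\ell=L^{1/100}$ and $H=\{k:E_k>\ell^9\}$. An $a\times a'$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt{a'}+t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001). This and elementary tail bounds give the following, with high probability.

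- **(S1)** All weights are at most $2L$. In each population, at least $n/3$ weights exceed $1$, and the averages of $E_k$ and $E_k^2$ are $1+O(n^{-1/3})$ and $2+O(n^{-1/3})$.
- **(S2)** All $|M_{ij}|$ and $|P_k(0)|$ are at most $3\sqrt L$, and $\|B\|\le3$.
- **(S3)** $|H|\le ne^{-\ell^9/2}$ and $\|B_{HH}\|\le e^{-\ell^9/5}$.

### 3.1 The Seed

Fix a constant $\gamma\ge3$, to be chosen in Lemma 3. Let $\rho=\max_i\max(\sqrt{X_i},|P_i|)$. Let $\tau$ be the largest time in $[0,3/\sqrt L]$ up to which
$$\rho\le L^\gamma,\qquad \int_0^s\rho\le\ell,\qquad X_i\le\ell^{10}\ \text{ for all } i\notin H. \tag{2}$$

The *cavity system* of action $k$ is (1) with $k$ deleted, started from the state obtained by setting $E_k=0$. We mark its quantities with a superscript $0$. Define $\sigma_k$ for this system as $\tau$ was defined, but with the three bounds in (2) doubled. Let $g=(B_{ik})_{i\ne k}$. The cavity system is independent of $g$ and $E_k$.

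**Lemma 1.** *There are events $\Omega_k$, not depending on $E_k$, which all occur with high probability. On $\Omega_k$, for every value $E_k\in(0,3L]$, the following hold as long as $s\le\sigma_k$ and $V=V_k(s)\le n^{3/10}$. The constants do not depend on $\gamma$.*

*(a) For $i\ne k$ we have $\log(X_i/X_i^0)=g_iV+h_i$, where $\|h\|\le n^{o(1)}$ and $\|h\|_\infty\le n^{-1/2+o(1)}(1+V)$. Also $|P_i-P_i^0|\le n^{-1/2+o(1)}(1+V)^2$.*

*(b) There are functions $f=P_k(0)+O(L^{1/4})$ and $K=1+O(L^{-1/4})$, not depending on $E_k$, such that*
$$P_k(s)=f(s)+\int_0^sK(s,u)X_k(u)\,du+O\big(n^{-1/11}(1+V)\big).$$

*(c) We have $V^2\le CX_k$, $\int_0^sV\le CL$, and*
$$V'=X_k=X_k(0)+P_k(0)V+\tfrac12V^2+O(L^{1/4}V+L^{-1/4}V^2). \tag{3}$$

**Proof.** Include in $\Omega_k$ the bounds (S1)–(S3), with the weight of $k$ omitted.

*Step 1: stability of the cavity system.* Let $D=\mathrm{diag}(X^0)$, and let $U(s,u)$ be the propagator of $\zeta'=B^0D\zeta$. Here $\rho$ refers to the cavity system. The logarithmic derivative of $\zeta^T(I+D)\zeta$ is at most
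$$\rho+2\|(I+D)^{1/2}B^0(I+D)^{1/2}\|.$$
Split the matrix into blocks according to $H$. By (S2) and (S3), this bound is at most $C(\ell^{10}+\ell^5\rho)$. Its integral is at most $C\ell^6$, so $\|U(s,u)\|\le e^{\ell^7}$ for $u\le s\le\sigma_k$.

*Step 2: Gaussian estimates.* Given the cavity system, the coordinates of $g$ on the opponents of $k$ are independent $N(0,1/n)$ variables. Its other coordinates vanish. Put
$$f(s)=g^TX^0(s),\qquad K(s,u)=g^TD(s)U(s,u)g,$$
and let $\bar w(s)$ be $1/n$ times the sum of $X_j^0(s)$ over the opponents of $k$. Except with conditional probability $O(n^{-2})$, we have for all $u\le s\le\sigma_k$
$$\|Ug\|_\infty+\|B^0DUg\|_\infty\le \frac{e^{\ell^8}}{\sqrt n},\qquad |f'|\le C\sqrt{\frac Ln}\,\|DP^0\|+1,\qquad |g^TDg-\bar w|\le n^{-1/3}. \tag{4}$$
At fixed times these are Gaussian and Bernstein tail bounds. All time derivatives are polynomially bounded in $n$, so a union bound over a polynomial grid covers all times. Include (4) in $\Omega_k$.

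*Step 3: the functions $f$ and $K$.* By (2), (4) and (S3), the coordinates in $H$ contribute less than $1/L$ to each of $\|DUg\|$, $\|Dg\|$, $\|X^0\|/\sqrt n$ and $\|DP^0\|/\sqrt n$. Outside $H$, the entries of $D$ are at most $2\ell^{10}$.

It follows that $\|X^0\|\le C\ell^{10}\sqrt n$ and $\|(X^0)'\|=\|DP^0\|\le C\ell^{20}\sqrt n$. Since $s\le3/\sqrt L$, we get $f=f(0)+O(\ell^{20})$ and $\bar w=1+O(\ell^{20}/\sqrt L)$. Gronwall's inequality gives $\|Ug-g\|\le C\ell^{10}/\sqrt L$, and hence $\|D(Ug-g)\|\le C\ell^{20}/\sqrt L$. Thus $K=1+O(L^{-3/10})$. Note that $f(0)=P_k(0)$.

*Step 4: restoring action $k$.* The vector $\delta=(\log(X_i/X^0_i))_{i\ne k}$ satisfies
$$\delta'=B^0D(e^\delta-1)+gX_k,\qquad \|\delta(0)\|\le CL/\sqrt n.$$
Write $\delta=\delta^{(1)}+\delta^{(2)}$, where $\delta^{(1)}(s)=\int_0^sU(s,u)gX_k(u)\,du$. By (4), $\|\delta^{(1)}\|_\infty\le n^{-1/2+o(1)}V$.

Suppose that $\|\delta^{(2)}\|\le n^{-1/10}$ up to time $s$. Then $\|\delta\|_\infty\le1$ and
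$$\|\delta\circ\delta\|\le n^{-1/2+o(1)}V^2+2\|\delta^{(2)}\|^2. \tag{5}$$
Expanding $P_k=g^TDe^\delta$ gives (b). Integrating $dX_k/dV=P_k$ gives (3).

Since $P_k\ge-C\sqrt L$, we have $X_k(u)\le CX_k(s)$ for $u\le s$. Hence $\sqrt L\,V\le CX_k$, and (3) yields $V^2\le CX_k=CV'$. Consequently $\int V^2\le CV$ and $\int V\le CL$.

Variation of constants and (5) now give
$$\sup_{u\le s}\|\delta^{(2)}(u)\|\le n^{o(1)}\Big(n^{-1/2}+\int_0^s\|\delta\circ\delta\|\Big)\le n^{-1/2+o(1)}(1+V)+\tfrac12\sup_{u\le s}\|\delta^{(2)}(u)\|.$$
So $\|\delta^{(2)}\|\le n^{-1/2+o(1)}(1+V)\le n^{-1/5+o(1)}$. By continuity, the supposition never fails.

For (a), the bound on $\|h\|_\infty$ is now immediate. Since $\|(U(s,u)-I)g\|\le n^{o(1)}(s-u)$, we also have $\|h\|\le n^{o(1)}\int V+\|\delta^{(2)}\|\le n^{o(1)}$. Finally, the payoff difference is $gX_k+B^0D(e^\delta-1)$, which is bounded as claimed by (3), (4) and (5). ∎

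Say that $k$ *ignites* if $V_k$ reaches $L^{\gamma-1}$ by time $\sigma_k$. Say that it *takes off* if $V_k$ reaches $n^{3/10}$ by time $\sigma_k$. Put $\xi_k=X_k(0)/L$ and $p_k=P_k(0)/\sqrt L$, and define the set of *candidates*
$$\mathcal C=\{k:\ \xi_k+p_k/\sqrt3\ge\tfrac43-L^{-1/5}\}.$$

**Lemma 2.** *With high probability, $\tau=(\sqrt3+o(1))/\sqrt L$ and some candidate ignites by time $\tau$. Moreover $|\mathcal C|\le\exp(2L^{4/5})$, and every candidate has $\xi_k=\frac23+o(1)$ and $p_k=\frac2{\sqrt3}+o(1)$.*

**Proof.** By (S1), $X_k(0)=E_k+o(1)$. Given the weights, the $P_k(0)$ within one population are independent centered Gaussians of variance $2+O(n^{-1/3})$. For $W$ independent of $E_k$, we have $\Pr(E_k+W\ge a)\le e^{-a}\mathbb Ee^W$. Taking $W=\sqrt{L/3}\,P_k(0)$ shows that the expected number of candidates, on (S1), is $O(\exp L^{4/5})$.

A union bound gives $\xi_k+p_k^2/4\le1+o(1)$ for all $k$. Hence
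$$\xi_k+p_k/\sqrt3\le\tfrac43-(p_k/2-1/\sqrt3)^2+o(1). \tag{6}$$
This proves the assertions about $\mathcal C$.

Up to time $\min(\tau,\sigma_k)$ we have $V_k\le L^{2\gamma}$. By Lemma 1(a), the cavity system is then strictly within its doubled bounds. Hence $\sigma_k\ge\tau$, and Lemma 1 applies to every action on $[0,\tau]$.

Put $v=V_k/\sqrt L$ and measure time by $\sqrt L\,s$. By (3), the speed of $v$ is
$$F(v)=F_*(v)+(\xi_k-\tfrac23)+(p_k-\tfrac2{\sqrt3})v+O\big(L^{-1/4}(v+v^2)\big),\qquad F_*(v)=\tfrac12\big(v+\tfrac2{\sqrt3}\big)^2.$$
The integrals of $1/F_*$, $1/F_*^2$ and $v/F_*^2$ over $(0,\infty)$ are $\sqrt3$, $\sqrt3/2$ and $1/2$.

Each row has $E_k\ge\frac23L-L^{3/4}$ and $p_k\ge2/\sqrt3$ with probability at least $n^{-1}\exp(L^{3/4}/2)$, independently given the column weights. So some row does. For that row $F\ge(1-CL^{-1/4})F_*$, which forces
$$\sqrt L\,\tau\le\sqrt3+CL^{-1/4}<3. \tag{7}$$

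One of the bounds in (2) is therefore attained at $\tau$. It is not the third. For $k\notin H$, (3) and Gronwall's inequality give $V_k\le C\ell^9/\sqrt L$ and $X_k\le C\ell^9$. It is not the second either. Since $V_k'\ge cV_k^2$, we have $V_k(s)\le C/(\tau-s)$. Also $\rho\le C(\sqrt L+\max_kV_k)$ and $\rho\le L^\gamma$, so $\int_0^\tau\rho=O(\gamma\log L)$.

Thus $\rho(\tau)=L^\gamma$, and some $k$ has $V_k(\tau)\ge L^{\gamma-1}$. For this $k$, integrate the inequality $1/F\ge1/F_*-(F-F_*)/F_*^2$ over the range of $v$, whose upper end is at least $L$. The result is
$$\sqrt L\,\tau\ge\sqrt3-\tfrac{\sqrt3}2\big(\xi_k+p_k/\sqrt3-\tfrac43\big)-CL^{-1/4}.$$
With (7), this gives $k\in\mathcal C$. With (6), it gives the lower bound on $\tau$. ∎

We next rule out two actions blowing up almost simultaneously.

**Lemma 3.** *If $\gamma$ is large enough, then with high probability every action that ignites takes off.*

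**Proof.** Fix everything except $E_k$, and assume $\Omega_k$. Suppose that $k$ ignites at time $s_*$ when its weight is $a\le2L$. We claim that it takes off for every weight $a'\in[a+1/L,3L]$.

If not, Lemma 1 applies to both weights on $[0,s_*]$, with the same $f$ and $K$. Let $X_k,V$ refer to weight $a$, let $\hat X_k$ refer to $a'$, and put $\Delta=\log(\hat X_k/X_k)$. We have $\Delta(0)\ge1/(3L^2)$, and the errors in (b) integrate to $O(Ln^{-1/11})$. With $\eta=1/(4L^2)$, it follows that $\Delta$ stays positive and
$$\Delta(s)\ge\eta+\tfrac12\int_0^s(s-u)X_k(u)\Delta(u)\,du .$$

Let $W=\int_0^sV$. Because $V^2\le CX_k$, a small absolute constant $c$ satisfies $(e^{cW})''\le\frac12X_ke^{cW}$. Gronwall's comparison then gives $\Delta\ge\eta e^{cW}$.

By (b) and (c), $L^{2\gamma-2}\le CX_k(s_*)\le CLe^{2W(s_*)}$. Hence $e^{W(s_*)}\ge L^{\gamma-2}$, and $\Delta(s_*)\ge L^2$ if $\gamma$ is large enough. But $X_k(s_*)\ge1$, and $\hat X_k\le n$ by (3), so $\Delta(s_*)\le L$. This proves the claim.

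Let $a_0$ be the infimum of the igniting weights in $(0,2L]$, if there are any. Those that ignite without taking off lie in $[a_0,a_0+1/L]$. Every weight in $(a_0+1/L,a_0+1]$ takes off. Therefore
$$\Pr(\Omega_k,\ E_k\le2L,\ k\text{ ignites but does not take off})\le\frac CL\Pr(\Omega_k,\ E_k\le3L,\ k\text{ takes off}).$$
On the event on the right, Lemma 1(a) makes $k$ the unique first action whose integral reaches $n^{3/10}$. These events are disjoint, so the sum over $k$ is at most $C/L$. ∎

We call the candidate that takes off the *seed*. To follow it further we need one more estimate. Fix an action $k$ and a time $s\le\sigma_k$, and put $w=X^0(s)$ and $w_j^\theta=w_je^{\theta M_{jk}}$. With sums over the opponents of $k$,
$$\frac{e^{-\theta^2/2}}n\sum_jc_jw_j^\theta=\frac1n\sum_jc_jw_j+O(\eta),\qquad \frac{e^{-\theta^2/2}}n\sum_jM_{jk}w_j^\theta=\theta\bar w+O(\eta). \tag{8}$$
Here $c_j=1$, or $c_j=M_{ij}$ for some $i\ne k$. With high probability (8) holds for all $k,i,s,\theta$ in each of two ranges:

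- for $0\le\theta\le\log L$, with $\eta=n^{-1/2+o(1)}$;
- for $0\le\theta\le3R/4$, with $\eta=n^{-1/50}$, provided that $\max_jM_{jk}\le1.01R$.

To see this, condition on the cavity system. The summands are independent, and the displayed main terms are the means. Discard summands with $|M_{jk}|>3\sqrt L$, and in the second range also those with $M_{jk}>1.01R$. This changes the means by less than $\eta$. Each remaining summand, including its prefactor, has absolute value at most $n^{-1+o(1)}$ in the first range and $n^{-0.047}$ in the second. Their absolute values have total mean at most $n^{o(1)}$. Bernstein's inequality on a polynomial grid gives (8).

**Lemma 4.** *Let the seed $k$ take off at time $s_1$, and put $w=X^0(s_1)$ and $\theta=V_k/\sqrt n$. With high probability, $\theta$ reaches $\log L$ by time $s_1+Cn^{-3/10}$. From $s_1$ until then, $X_i=w_i^\theta\,(1+O(n^{-1/20}))$ for all $i\neq k$.*

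**Proof.** Write $X_i=w_i^\theta e^{h_i}$, so that $h'=B^0(w^\theta\circ e^h)$. At time $s_1$, Lemma 1(a) gives $\|h\|\le n^{o(1)}$ and $\|h\|_\infty\le n^{-1/5+o(1)}$.

Work on the interval where $\|h\|_\infty\le1$, $\theta\le\log L$ and $s-s_1\le n^{-0.29}$. There $\|w^\theta\|_\infty\le n^{o(1)}$, so $\|h'\|\le n^{1/2+o(1)}$ and $\|w^\theta\circ(e^h-1)\|\le n^{0.21+o(1)}$. By (8), $\|B^0w^\theta\|_\infty\le n^{o(1)}$. Hence $\|h'\|_\infty\le n^{0.21+o(1)}$ and $\|h\|_\infty\le n^{-0.08+o(1)}$.

Again by (8),
$$P_k=\bar wV_ke^{\theta^2/2}+O(n^{0.22})\ge V_k/2 .$$
Thus $V_k'\ge cV_k^2$ continues to hold, and the interval has length at most $Cn^{-3/10}$. It can end only when $\theta=\log L$. ∎

When $\theta=\log L$, the opponents' total is $S=(1+o(1))ne^{\theta^2/2}$. The other actions of the seed's own population have total $(1+o(1))n$. So
$$1-z_k=(1+o(1))e^{-(\log L)^2/2}, \tag{9}$$
and all other shares are at most $n^{-1+o(1)}$. Up to $s_1$ we have $S=(1+o(1))n$, and $0\le s_1-\tau\le C/V_k(\tau)$. Converting to the clock $t$ proves part (i) of Theorem 2. Part (ii) follows from Lemma 2.

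### 3.2 Where the Replicator Dynamics Ends

The seed need not belong to the final equilibrium, because its best opponent may prefer a different action. We show that the resulting sequence of replacements stays close to the seed in $\Gamma$.

Put $\varepsilon=L^{-1/10}$, and note that $(1-\varepsilon)R\le b\le R$. View the payoffs as edge labels on the complete bipartite graph of actions. An action is *good* if:

- **(G1)** every edge at it has payoff at most $(1+\varepsilon)R$;
- **(G2)** every two-edge path starting at it has total payoff at most $2(1+\varepsilon)R$;
- **(G3)** every four-cycle through it has total payoff at most $3.5R$.

An action $k$ is *ordinary* if:

- **(O1)** some opponent $j$ has $E_j\ge1$ and $M_{jk}\ge b+3/R$;
- **(O2)** every action within distance $r$ of $k$ in $\Gamma$ is good;
- **(O3)** $\Gamma$ has no self-avoiding path of $r$ edges from $k$ along which each payoff is at least the previous payoff minus $L^{-3}$.

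**Lemma 5.** *With high probability every candidate is ordinary, and every action $k$ satisfies*
$$\sum_{j\text{ opponent of }k}\min\big(1,e^{2R(M_{jk}-b)}\big)\le L^2. \tag{10}$$
*In particular, all degrees in $\Gamma$ are at most $L^2$.*

**Proof.** The terms in (10) are independent, lie in $[0,1]$, and have total mean $O(L^{17/20})$. So (10) fails for some $k$ with probability at most $e^{-cL^2}$.

Now fix weights satisfying (S1), and fix $k$. Since $Q(b+3/R)\ge cQ(b)$, condition (O1) fails with probability at most $\exp(-cL^{17/20})$.

By union bounds, a given action violates (G1), (G2) and (G3) with probabilities at most $n^{-2\varepsilon}$, $n^{-4\varepsilon}$ and $n^{-1/16}$. When degrees are at most $L^2$, each violating action is within distance $r$ of at most $2L^{2r}$ actions. By symmetry among the actions, (O2) fails with probability at most $CL^{2r}n^{-2\varepsilon}+e^{-cL^2}\le\exp(-L^{9/10})$.

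Given that a path lies in $\Gamma$, the numbers $Q(\text{payoff})/Q(b)$ along it are independent and uniform on $[0,1]$. On a path violating (O3), each exceeds its predecessor by less than $1/r$. Subtracting $i/r$ from the $i$th number produces a decreasing sequence in an interval of length $2$. This has probability at most $2^r/r!$. So (O3) fails with probability at most $(2L^{17/20})^r/r!\le e^{-r}$.

The total failure probability is at most $\exp(-cL^{17/20})$. A bound of this form also covers the event that *some* matrix within entrywise distance $n^{-1/3}$ makes $k$ fail, since that only moves the thresholds by $O(n^{-1/3})$.

It remains to handle the dependence of $\mathcal C$ on $A$. Let $\Pi$ be the orthogonal projection onto the space of matrices $uy(0)^T+x(0)v^T$. Given the weights, $\mathcal C$ is determined by $\Pi A$. For an independent copy $A'$, the matrix $G=A-\Pi A+\Pi A'$ is standard Gaussian and independent of $\Pi A$. The entries of $A-G$ have variance $O(L^2/n)$, so they are all below $n^{-1/3}$ with high probability. Apply the preceding bound to $G$, and sum over the at most $\exp(2L^{4/5})$ candidates. ∎

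For the next two lemmas, assume all the high-probability events obtained so far. By symmetry, take the seed $k$ to be a row.

**Lemma 6.** *At some time $t_0$ we have $x_k\ge1-n^{-1/4}$ and $\bar\pi\ge b+1/R$, and the columns with $A_{kj}\le b+2/R$ have total share at most $L^{-5}$.*

**Proof.** Use $\theta=\int x_k\,dt$ as the clock, starting at $\theta=\log L$. Let $q=(1-x_k)/x_k$. Let $y^\theta$ be the probability vector on columns proportional to $w^\theta$, and put $\Lambda(\theta)=\log(n^{-1}\sum_jw_j^\theta)$. Then $\Lambda'=A_k\cdot y^\theta$.

The derivative of $\log(y_j/y_{j'})$ is $A_{kj}-A_{kj'}+O(q\sqrt L)$. So, as long as $q\le L^{-10}$ and $\theta\le L$, Lemma 4 gives $y_j=y_j^\theta(1+O(L^{-8}))$. It follows that
$$\frac{d\log q}{d\theta}\le\max_{i\ne k}(A_i-A_k)\cdot y^\theta+o(1).$$

By (9), $q<L^{-11}$ initially. Up to $\theta_1=3R/4$, the right side is $-\theta+o(1)$, by (8) and (G1). Thus $q$ decreases, $\log q(\theta_1)\le-\frac9{16}L+o(L)$, and $\Lambda(\theta_1)=\theta_1^2/2+o(1)$.

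After $\theta_1$, (G2) bounds the right side by $2(1+\varepsilon)R-2\Lambda'+o(1)$. The column $j$ supplied by (O1) has $w_j\ge\frac12e^{-2\ell}$, because $\int|P_j^0|\le2\ell$. Hence $\Lambda(\theta)\ge\theta b-L-o(L)$. Integrating,
$$\log q(\theta)\le-\tfrac9{16}L+(R-\theta_1)^2+4\varepsilon R\theta+o(L).$$
This is below $-L/3$ up to $\theta_2=R/(100\varepsilon)$, so the condition $q\le L^{-10}$ persists. Let $t_0$ be the time at which $\theta=\theta_2$.

Compare each column with the one supplied by (O1), and use (10). The columns with $A_{kj}\le b+2/R$ have total share at most $CL^{2\gamma+2}\exp(2\ell-\theta_2/R)\le L^{-5}$. The bound on $\bar\pi$ follows. ∎

Say that the state is at the *corner* $(i,j)$ if $x_i\ge3/4$ and $y_j\ge3/4$.

**Lemma 7.** *Both actions of every corner visited after $t_0$ lie within distance $r$ of $k$ in $\Gamma$.*

**Proof.** Since $\bar\pi$ is nondecreasing, $\bar\pi\ge b+1/R$ after $t_0$. We first prove two facts about such states. Both remain true with the populations exchanged.

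*Fact A. At a corner $(i,j)$ with $i$ and $j$ good, $(1-x_i)(1-y_j)\le4\varepsilon$.*

Put $\alpha=1-x_i$ and $\beta=1-y_j$. Then $\bar\pi$ is an average, over $i'\ne i$ and $j'\ne j$, of
$$(1-\alpha)(1-\beta)A_{ij}+\alpha(1-\beta)A_{i'j}+(1-\alpha)\beta A_{ij'}+\alpha\beta A_{i'j'}.$$
Each coefficient is at least $\alpha\beta$. So (G1) and (G3) give
$$(1-\varepsilon)R\le\bar\pi\le3.5R\alpha\beta+(1-4\alpha\beta)(1+\varepsilon)R,$$
which proves Fact A.

*Fact B. If $j$ is good, $1-y_j\le20\varepsilon$ and $\max_ix_i\le3/4$, then $(1-y_j)/y_j$ decays at exponential rate at least $R/20$.*

Fix $j'\ne j$. By (G2), each sum $A_{ij}+A_{ij'}$ is at most $2(1+\varepsilon)R$. By (G3), at most one of these sums exceeds $1.75R$. Hence $\pi_j+\pi_{j'}\le(2-\frac1{16}+2\varepsilon)R$. Also $\pi_j=\bar\pi+O(\varepsilon R)\ge R-O(\varepsilon R)$. So $\pi_j-\pi_{j'}\ge R/20$, which proves Fact B.

*The first corner.* If the state is at a corner at time $t_0$, Lemma 6 shows that it is an edge of $\Gamma$ at $k$. Otherwise Fact B keeps $x_k$ increasing until some $y_j$ reaches $3/4$. At that moment $\pi_j\ge\bar\pi$, so $A_{kj}\ge b$ in this case too.

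*Changes of corner.* Suppose that an interval spent outside all corners begins at time $t_1$, at a corner $(i,j)\in\Gamma$ with $i,j$ good. Say that $x_i(t_1)=3/4$. Fact A gives $1-y_j\le16\varepsilon$, and Fact B then applies throughout the interval. So the next corner, if there is one, has the form $(i',j)$.

Suppose that $i'\ne i$ and that this corner is reached at time $t_3$. Let $t_2\in(t_1,t_3)$ be the first time at which $x_i=1/2$. Throughout the interval $\pi_i\ge b-O(\varepsilon R)$, while $\bar\pi\le R+O(\varepsilon R)$ by (G1). Therefore $t_2-t_1\ge c/(\varepsilon R)$. Fact B gives $1-y_j\le e^{-c/\varepsilon}\le L^{-5}$ on $[t_2,t_3]$.

We have $\pi_i\le\bar\pi$ at $t_2$ and $\pi_{i'}\ge\bar\pi$ at $t_3$. Consequently
$$A_{ij}\le\bar\pi(t_2)+L^{-4},\qquad A_{i'j}\ge\bar\pi(t_3)-L^{-4}.$$
The new corner is thus an edge of $\Gamma$. Since $\bar\pi$ is nondecreasing, its payoff is at least that of *every* earlier corner minus $2L^{-4}$.

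*Induction.* Each change of corner takes time at least $c/(\varepsilon R)$, so the changes do not accumulate. Attach each newly encountered action to the other action of the corner at which it first appears. This builds a tree in $\Gamma$ rooted at $k$, whose edges appear in chronological order along every path from the root.

Suppose that the tree has depth less than $r$. Its actions are good by (O2), so the argument above applies to the next change of corner. By (O3), the depth remains less than $r$. ∎

The trajectory converges to a pure profile by Proposition 1, so it is eventually at that corner. This completes the proof of Theorem 2.

### 3.3 What Best Response Dynamics Can Find

A *search procedure* is told the initial payoffs $\pi(0)$. It then asks for actions one at a time and reads the corresponding row or column of $A$. Each request is a measurable function of what it has already seen. Best response dynamics can be simulated in this way, by reading each action when it first becomes a best response. We let the simulation halt at a multiple tie.

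The next lemma shows that a short search learns little about the popularity of an action it has not read. Let $m=\lfloor n^{1/100}\rfloor$.

**Lemma 8.** *Run a procedure that reads at most $m$ actions, and stop it if it asks for action $k$. Let $\mathcal S$ be an event determined by what it has seen and by the weights of the opponents of $k$. Then, for all $a,a'\in[0,3L]$,*
$$\Pr(\mathcal S\mid E_k=a)\le2\Pr(\mathcal S\mid E_k=a')+n^{-2}.$$

**Proof.** Take $k$ to be a row, and let $E$ denote the vector of row weights. Fix the column weights, and put $\hat y=y(0)/\|y(0)\|$. We may assume that $\|\hat y\|_\infty\le L^2/\sqrt n$. This and each later assumption fails with probability $O(n^{-3})$.

*A Gaussian component in the weights.* On $[0,2]$, the exponential density dominates $1/(10L)$ times the $N(1,L^{-2})$ density. Up to total variation error $O(ne^{-L^2/2})$, we can therefore generate the other row weights as follows. Mark each index independently with probability $1/(10L)$. Give marked indices independent $N(1,L^{-2})$ weights, and draw the rest from the residual law. Condition on the marked set $T$ and on the unmarked weights, and assume that $|T|\ge n/(20L)$.

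*What the procedure sees.* Partition $\mathcal S$ into events $\mathcal S_{IJ}$ according to the rows $I$ and columns $J$ that were read. Here $k\notin I$. Fix $I,J$, and let $\mathcal U$ consist of those rows and columns together with $A\hat y$. It is independent of $E$.

Let $Z$ be the matrix whose columns are the columns $J$ of $A$, the vector $A\hat y$, and the all-ones vector $\mathbf 1$. Let $\zeta$ be the projection of $\sum_{i\notin I}E_iA_i$ onto the orthogonal complement of $\hat y$ and the $e_j$, $j\in J$. Given $(\mathcal U,E)$, the vector $\zeta$ is a centered Gaussian in dimension $n'=n-|J|-1$. Its covariance is $\nu=\sum_{i\notin I}E_i^2$ times the identity. The initial payoffs, and hence $\mathcal S_{IJ}$, are determined by
$$(\mathcal U,\ E_I,\ Z^TE,\ \zeta). \tag{11}$$

*A common good event.* Consider the $n+2$ vectors that can appear as columns of $Z$. We may assume that their entries are at most $L$ in absolute value, and that $|E_i-1|\le1$ on $T$. We may also assume that, restricted to $T$, they have squared lengths at least $|T|/2$, and that their inner products with one another and with $E-\mathbf1$ are at most $L^3\sqrt n$ in absolute value. Finally, we may assume that
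$$\big|\|\zeta\|^2/\nu-n'\big|\le n^{3/5}\quad\text{for all } I,J.$$
The last condition fails for a given pair with probability at most $\exp(-cn^{1/5})$, and there are at most $(2n)^{m+1}$ pairs. Call the intersection of these events $\mathcal G$.

*Changing the weight of $k$.* On $\mathcal G$, the Gram matrix of $Z$ restricted to $T\setminus I$ has least eigenvalue at least $n^{1-o(1)}$, by diagonal dominance. Let $\psi$ be the vector of least norm supported on $T\setminus I$ with $Z^T\psi=(a-a')Z^Te_k$. It depends only on $\mathcal U$. It is a combination of the restricted columns whose coefficients have absolute sum at most $mn^{-1+o(1)}$. Hence
$$\|\psi\|^2+|\psi\cdot(E-\mathbf 1)|\le n^{-2/5},\qquad \psi\cdot\mathbf 1=a-a'.$$

Keep $\mathcal U$ and $\zeta$ fixed, and replace $E$ by $E+\psi+(a'-a)e_k$. This changes $E_k$ from $a$ to $a'$ and preserves (11). It is a translation of $E_T$, and it changes the density of $E_T$ by a factor $1+o(1)$.

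It also changes $\nu$ to $\nu'=\nu+O(L^2)$. Thus $\kappa=\nu/\nu'-1$ satisfies $|\kappa|\le n^{-1+o(1)}$. The density of $\zeta$ changes by the factor
$$\exp\Big(\tfrac\kappa2\big(n'-\|\zeta\|^2/\nu\big)+O(n\kappa^2)\Big)=1+o(1).$$
Therefore $\Pr(\mathcal S_{IJ}\cap\mathcal G\mid E_k=a)\le2\Pr(\mathcal S_{IJ}\mid E_k=a')$. Sum over $I,J$, and average over the conditioning. ∎

Averaging over $a'$ gives, for every $a\in[0,3L]$,
$$\Pr(k\text{ is requested}\mid E_k=a)\le3\Pr(k\text{ is requested})+n^{-2}. \tag{12}$$

**Lemma 9.** *With high probability, best response dynamics has at most $N=\lfloor n^{1/200}\rfloor$ stages.*

**Proof.** Suppose that there are more than $N$ stages, and consider the first $N$ switches. We show that many of them must introduce a new action with a very small gain, and then that such switches are rare. Put $\eta=L^2/N$. Three facts hold with high probability.

First, at least $N/L-2$ of the switches introduce a new action. Indeed, consider sequences of $N$ distinct profiles that change one action at a time and use at most $N/L$ actions. There are at most $(2n)^{N/L}(N/L)^{N+1}$ of them. Each has increasing values with probability $1/N!$, and the product of these two quantities tends to zero.

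Second, fewer than $N'=\lceil\sqrt N\rceil$ stages have value at least $R-2$. The expected number of increasing sequences of $N'$ such profiles is at most $n^2(2e^{2R})^{N'}/N'!$, which tends to zero.

Third, by (S2), at most $6\sqrt L/\eta=o(N/L)$ switches raise the value by $\eta$ or more.

So at least $N/(2L)$ switches introduce a new action, raise the value by less than $\eta$, and leave it below $R-2$. Consider one of them, say a switch to row $k$ at the end of a stage with profile $(i,j)$. Let $t$ be the duration of that stage, let $v$ be $\tilde y$ at its start, and put $v_\perp=v-v_je_j$. We claim that
$$0<A_{kj}-A_{ij}<\eta,\qquad t\le N^{2/3}\|v_\perp\|. \tag{13}$$

Only the second inequality needs proof. The vector $v$ is $y(0)$ plus a nonnegative vector with at most $N$ nonzero coordinates. By (S1) and (S2), every row $i'$ satisfies $|A_{i'}\cdot v_\perp|\le C\sqrt{LN}\,\|v_\perp\|$. If the inequality failed, each row's payoff at the switch, divided by $v_j+t$, would be $A_{i'j}+o(1)$. With high probability every row and column has an entry above $R-1$. The new value would then exceed $R-2$, a contradiction.

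Say that $k$ *enters slowly* if it is first played at one of the first $N$ switches and (13) holds. Define this for columns in the same way. It suffices to show that the expected number of slow entries is $o(N/L)$.

Use the procedure that simulates these switches, and condition first on $E_k=0$. Until it requests $k$, the simulation agrees with the one for the game with row $k$ deleted. That second run is independent of $A_k$. Condition on it, and let $p$ be the conditional probability that $k$ is requested.

Fix one of its first $N$ stages. Let $t$ now be the smaller of the stage's duration and $N^{2/3}\|v_\perp\|$. A slow entry during this stage requires
$$0<A_{kj}-A_{ij}<\eta,\qquad (A_k-A_i)\cdot v\le0\le(A_k-A_i)\cdot(v+te_j).$$
These conditions confine the standard Gaussian pair $(A_{kj},\,A_k\cdot v_\perp/\|v_\perp\|)$ to a region of area at most $\eta^2N^{2/3}$.

The region lies in the half-plane defined by the last inequality. That half-plane has probability at most $p$, since on it $k$ becomes a best response. The standard Gaussian density on a half-plane of probability at most $p$ is at most $C\sqrt L\,p+n^{-3}$. This follows from $e^{-u^2/2}\le C(1+u)Q(u)$ for $u\ge0$.

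Summing over the stages gives
$$\Pr(k\text{ enters slowly}\mid E_k=0)\le L^4N^{-1/3}\big(C\sqrt L\,\Pr(k\text{ is requested}\mid E_k=0)+n^{-3}\big).$$
Slow entry is determined by $y(0)$ and by what the procedure has seen when it requests $k$. Lemma 8 and (12) therefore give
$$\Pr(k\text{ enters slowly})\le L^5N^{-1/3}\Pr(k\text{ is requested})+Cn^{-2}.$$
At most $N+2$ actions are requested. So the expected number of slow entries is $O(L^5N^{2/3})=o(N/L)$. ∎

**Proof of Theorem 1.** Consider the following search procedure. It simulates best response dynamics to its equilibrium $(i,j)$. It then reads every action within distance $r$ of $i$ in $\Gamma$. It halts early if it has read $m$ actions. By Lemmas 5 and 9, with high probability it needs at most $N+2+2L^{2r}<m$ actions, so it finishes.

If the replicator dynamics also converges to $(i,j)$, then Theorem 2(iii) shows that the procedure reads the seed. By Theorem 2(ii), the seed's weight lies in $[L/2,3L]$. But by (12), the probability that the procedure reads any action with such a weight is at most
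$$\sum_kn^{-1/2}\big(3\Pr(k\text{ is requested})+n^{-2}\big)\le n^{-1/2}(3m+1)\to0 .$$
So the probability that the two rules agree tends to zero. This probability is $\mathbb E\,\omega(A)$. ∎

## 4 Broader Classes of Rules and Games

The last proof used only that best response dynamics can be simulated by a short search. It therefore proves more.

**Theorem 3.** *In the Gaussian common-interest model of Section 3, consider any rule whose selected profile can be computed, with high probability, by a search procedure reading at most $n^{1/150}$ actions. The probability that it selects the same profile as the replicator dynamics tends to zero.*

One example is alternating pure best replies, started from the row population's initial best response. Every profile it visits maximizes a row or a column, so with high probability all its values exceed $R-1$. The second fact in the proof of Lemma 9 then bounds its length.

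We now turn to the setting of Golman and Page, a single population playing a symmetric game. Let the payoff matrix $M$ be symmetric and $n\times n$, with independent standard Gaussian entries above the diagonal. Let all diagonal entries equal $d$, where $4\sqrt L\le d\le L$. The two rules are
$$\dot x_k=x_k\big((Mx)_k-x^TMx\big),\qquad \dot x\in\mathrm{BR}(x)-x .$$

**Theorem 4.** *In this game, with a uniformly random initial state, the following hold with high probability. Every action is a strict equilibrium. Best response dynamics converges to the initial best response. Replicator dynamics converges to a different action, whose initial share and payoff are as in Theorem 2(ii). In particular, the expected overlap tends to zero.*

**Proof.** With high probability the off-diagonal entries are at most $3\sqrt L$ in absolute value, so every action is a strict equilibrium. The region where the initial best response is uniquely best is convex and contains that action's vertex. Best response dynamics therefore moves straight to the vertex.

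For the replicator dynamics, use (1) with $B=M/\sqrt n$, and regard all other actions as the opponents of $k$. The bounds (S1)–(S3) hold, with the entry bound restricted to off-diagonal entries. Here we use the symmetric form of the norm bound: an $a\times a$ symmetric Gaussian matrix, with variance $1$ off the diagonal and $2$ on it, has norm at most $2\sqrt a+t$ except with probability $2e^{-t^2/4}$. The cavity system is still independent of $g$ and $E_k$. The proofs of Lemmas 1–4 and of (8) need two changes.

First, the initial payoffs are slightly correlated. Multiplying the symmetric Gaussian matrix just described by a unit vector $\hat x$ gives covariance $I+\hat x\hat x^T$. Replacing its diagonal by $d$ changes each $P_k(0)$ by $O(L^2/\sqrt n)$. So, given the weights, the $P_k(0)$ are with high probability within $n^{-1/3}$ of independent centered Gaussians of variance $2+O(n^{-1/3})$. This suffices for Lemma 2. In Lemma 1 we now have $f(0)=P_k(0)+O(n^{-1/3})$, and we include $|f(0)|\le4\sqrt L$ in $\Omega_k$ in place of the bounds on $P(0)$.

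Second, $P_k$ contains the additional term $dX_k/\sqrt n$. In Step 4 of Lemma 1 we have $dV/\sqrt n\le1$, so Gronwall's inequality in the variable $V$ gives $X_k\le C(L+V^2)$. The additional term is then absorbed by the error in (b). In Lemma 4 the term is nonnegative, and only the lower bound on $P_k$ is used.

Thus there is a seed $k$ satisfying Theorem 2(ii) and Lemma 4. At $\theta=1$ we have $X_k\ge cn$. For $1\le\theta\le2$, the additional term makes $\log X_k$ grow at rate at least $d$ per unit of $\theta$. Meanwhile the other actions have total $O(n)$, by (8). Hence $x_k\ge1-Ce^{-d}$ at $\theta=2$.

For every $i\ne k$,
$$(Mx)_k-(Mx)_i\ge\tfrac14d\,x_k-\tfrac74d\,(1-x_k),$$
which is positive when $x_k>7/8$. So the replicator dynamics converges to $k$. The largest initial payoff is $(2+o(1))\sqrt{L/n}$, so $k$ is not the initial best response. ∎

Take $d=L$ and divide all payoffs by $d$. The resulting game differs from the identity matrix by at most $3/\sqrt{\log n}$ in each entry. In the identity game both rules select the most popular action, and their overlap is one. A perturbation whose entries tend to zero thus takes the overlap from one to nearly zero.

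## 5 Discussion

With a fixed number of actions, Golman and Page traced vanishing overlap to misleading initial incentives and to payoffs that grow without bound. Theorem 4 shows that neither is needed when the number of actions grows. This does not contradict their necessary condition, which holds the set of actions fixed. Theorem 1 gives their suggestion about complex environments a precise form. Among large common-interest games, it is substantial agreement between the two rules that requires special payoffs.

The results have three limits. The proofs use Gaussian payoffs and uniformly distributed initial states. They are asymptotic, and give no useful estimate of how many actions are needed. They also use common interests in an essential way, since the reaction term arises from opponents being drawn toward matches that benefit both players. That term is absent when the players' payoffs are independent, and we prove nothing about that case.

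Theorem 2 also suggests something to look for in data. In these games imitation first elevates an action that is both fairly popular and fairly profitable, though far from the top on either count. The actions tried by best responders do not include it. The initial popularity of the actions that spread may therefore help to reveal how a population learns.

## References

Ashkenazi-Golan, G., Mergoni Cecchelli, D., Plumb, E., 2025. Simultaneous best-response dynamics in random potential games. arXiv:2505.10378.

Bolthausen, E., 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 333–366.

Castro, S.B.S.D., 2016. Learning by replicator and best-response: the importance of being indifferent. arXiv:1602.00906.

Collevecchio, A., Mimun, H.A., Quattropani, M., Scarsini, M., 2024. Basins of attraction in two-player random ordinal potential games. arXiv:2407.05460.

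Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Etscheid, M., Röglin, H., 2017. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* 13.

Galla, T., 2006. Two-population replicator dynamics and number of Nash equilibria in random matrix games. arXiv:q-bio/0608032.

Galla, T., Farmer, J.D., 2013. Complex dynamics in learning complicated games. *Proc. Natl. Acad. Sci.* 110, 1232–1236.

Gilboa, I., Matsui, A., 1991. Social stability and equilibrium. *Econometrica* 59, 859–867.

Golman, R., 2011. Why learning doesn't add up: equilibrium selection with a composition of learning rules. *Int. J. Game Theory* 40, 719–733.

Golman, R., Page, S.E., 2010. Basins of attraction and equilibrium selection under different learning rules. *J. Evol. Econ.* 20, 49–72.

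Hirota, D., 2026. Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics. arXiv:2611.20407.

Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. *Math. Oper. Res.* 34, 263–269.

Hopkins, E., 1999. A note on best response dynamics. *Games Econ. Behav.* 29, 138–150.

Karelas, G.N., Lugosi, G., Zhang, R.-R., 2026. Cycle structure of best-response dynamics in random bimatrix games. arXiv:2610.29153.

Mézard, M., Parisi, G., Virasoro, M.A., 1987. *Spin Glass Theory and Beyond.* World Scientific.

Monderer, D., Sela, A., 1997. Fictitious play and no-cycling conditions. Working paper.

Mulmuley, K., Vazirani, U.V., Vazirani, V.V., 1987. Matching is as easy as matrix inversion. *Combinatorica* 7, 105–113.

Opper, M., Diederich, S., 1992. Phase transition and 1/f noise in a game dynamical model. *Phys. Rev. Lett.* 69, 1616–1619.

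Panageas, I., Piliouras, G., 2016. Average case performance of replicator dynamics in potential games via computing regions of attraction. *Proc. ACM Conference on Economics and Computation.* arXiv:1403.3885.

Pangallo, M., Heinrich, T., Farmer, J.D., 2019. Best reply structure and equilibrium convergence in generic games. *Sci. Adv.* 5, eaat1328.

Swenson, B., Murray, R., Kar, S., 2018. On best-response dynamics in potential games. *SIAM J. Control Optim.* 56, 2734–2767.

Taylor, P.D., Jonker, L., 1978. Evolutionarily stable strategies and game dynamics. *Math. Biosci.* 40, 145–156.

Zhang, B., Hofbauer, J., 2015. Equilibrium selection via replicator dynamics in 2×2 coordination games. *Int. J. Game Theory* 44, 433–448.
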